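# A SHORT PROOF OF THE REGRET BOUND OF AMX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive algorithm AMX has a regret bound that depends on the horizon only through a logarithm once the gradients stop determining its preconditioner. The published proof passes through a general theorem on composite mirror descent. In this work, we obtain the bound by summing one inequality, in which each argument of the maximum defining AMX is used once. The proof is self-contained and needs no Bregman divergence, dual norm, inverse preconditioner or summation by parts. It covers composite losses on any bounded convex domain, and it gives the coefficient $\alpha/4$ where the original theorem has $\alpha/2$.

## 1 INTRODUCTION

Regret bounds for adaptive methods largely descend from the analysis of online gradient descent by Zinkevich (2003). Streeter & McMahan (2010) applied it to each coordinate, and Duchi et al. (2011) treated composite losses and changing matrices in their analysis of AdaGrad. Joulani et al. (2017) later organized such arguments into a modular framework. The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, cited below as [AMX], minimized the increments of a bound of this type and arrived at a preconditioner defined by a maximum. Its main result, Theorem 4.1, bounds the regret in terms of the last time that the gradient attains this maximum in each coordinate.

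However, the route through the general theory is longer than AMX requires. It first proves a bound for arbitrary increasing weights, with differences of weights in one sum and inverse weights in another. It then removes both using the definition of AMX. We know of no proof of the theorem that avoids this intermediate bound.

In this work, we apply the definition of AMX before summing over time, so that neither expression appears. Our contributions are the following.

- We prove a one-step inequality for AMX from convexity and a scalar identity (Proposition 3.1).
- We deduce the main theorem of [AMX], with two of its three terms halved (Theorem 4.1). The whole proof consists of Section 3, the sum (6), and Appendix A.1.
- We recover Corollary 4.1 and Theorem 4.2 of [AMX] from the same sum.

## 2 BACKGROUND

**Notation.** Products, squares, absolute values, maxima and inequalities of vectors are taken coordinate by coordinate. A scalar added to a vector is added to every coordinate. We write $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$.

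**Online Learning Framework.** Let $\mathcal X\subseteq\mathbb R^d$ be convex, with $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal X$. Let $f_t,\phi:\mathcal X\to\mathbb R$ be convex, and let $g_t$ be a gradient or subgradient of $f_t$ at the iterate $x_t\in\mathcal X$. The regret against an arbitrary $x^*\in\mathcal X$ is

$$R(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)+\phi(x_t)-\phi(x^*)\big).$$

**The AMX Algorithm.** Put $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, and $h_0=0$. Algorithm 1 of [AMX], with the choice $c_t=1$ made in its main theorem, is

$$
\begin{aligned}
h_t&=\max\Big(\sqrt{\tfrac{t-1}{t}}\,h_{t-1},\ |g_t|\Big)+\epsilon,\\
x_{t+1}&\in\operatorname{argmin}_{z\in\mathcal X}\big\{\alpha_t\langle g_t,z\rangle+\alpha_t\phi(z)+\langle h_t,(z-x_t)^2\rangle\big\}.
\end{aligned}\tag{1}
$$

Entries of $h_t$ may vanish, and any minimizer may be chosen.

We make explicit two conventions on which the original theorem relies. First, $\epsilon=0$, since the theorem refers to times with $h_{t,i}=|g_{t,i}|$, which do not otherwise exist. Second, its normalization $\phi(x_1)=0$ is understood with $\phi\ge0$, so that $x_1$ minimizes $\phi$. Appendix A.3 shows that the original bound can fail without either convention, and gives the bound for arbitrary $\epsilon$ and $x_1$.

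**Different Proofs of the Regret Bound.** The proof in [AMX] combines a Bregman divergence lemma (its Lemma A.1), a bound for diagonal matrices (Theorem 2.1), and a division of time into intervals (Proposition 4.1). The shortest alternative we know specializes the textbook argument (Hazan, 2019, Theorem 3.1) to diagonal proximal steps. With $w_t=h_t/\alpha_t$, it uses the optimality condition, Young's inequality with inverse weights, and summation by parts to reach

$$R(T)\le\sum_{t,i}(w_{t,i}-w_{t-1,i})(x_{t,i}-x_i^*)^2+\sum_{t,i}\frac{g_{t,i}^2}{4w_{t,i}}.\tag{2}$$

It then bounds and telescopes the first sum, and eliminates the denominators in the second. Vanishing weights need separate attention, as in Agarwal et al. (2020, Appendix D.2). This route also yields the coefficient $\alpha/4$, so what we contribute is a derivation that bypasses (2).

The ingredients we keep are classical. Inequality (4) below is the usual optimality condition of a proximal step, which we prove for completeness. Organizing the proof around a potential follows Bansal & Gupta (2017), whose potential for gradient descent is a multiple of the squared distance to $x^*$. Subtracting the squared distances from $D_\infty^2$ lets our potential do the work of Zinkevich's summation by parts. The closing estimate (8) is the one used in [AMX].

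## 3 THE MOTIVATION: ONE USE FOR EACH ARGUMENT OF THE MAXIMUM

In this section, we bound the regret of a single round. In terms of $w_t=h_t/\alpha_t$ and $w_0=0$, the first line of (1) reads

$$w_t=\max\big(w_{t-1},\ |g_t|/\alpha_t\big).\tag{3}$$

The plan is to make $w_t$ multiply two nonnegative quantities that are subtracted. We may then replace $w_t$ by one argument of the maximum in each. This is achieved by the potential

$$\Phi_t=\big\langle w_t,\ D_\infty^2-(x_{t+1}-x^*)^2\big\rangle .$$

**Proposition 3.1** *For every $t\ge1$,*

$$f_t(x_t)-f_t(x^*)+\phi(x_{t+1})-\phi(x^*)\le\Phi_t-\Phi_{t-1}+\frac{\alpha_t}{4}\|g_t\|_1 .$$

**Proof.** Translate so that $x^*=0$, and write $x=x_t$, $y=x_{t+1}$. For $0<s\le1$, the objective in (1) is no smaller at $(1-s)y\in\mathcal X$ than at $y$. Using $\phi((1-s)y)\le(1-s)\phi(y)+s\phi(0)$ and dividing by $s\alpha_t$, we get

$$\langle g_t,y\rangle+\phi(y)-\phi(0)\le\langle w_t,\ 2y(x-y)+sy^2\rangle\ \xrightarrow{\ s\to0\ }\ \langle w_t,\ 2y(x-y)\rangle.\tag{4}$$

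In the identity

$$2y(x-y)=(D_\infty^2-y^2)-(D_\infty^2-x^2)-(x-y)^2,\tag{5}$$

both subtracted vectors are nonnegative. Use $w_t\ge w_{t-1}$ on the first and $w_t\ge|g_t|/\alpha_t$ on the second. Since $f_t(x)-f_t(0)\le\langle g_t,x\rangle$, this gives

$$
\begin{aligned}
f_t(x)-f_t(0)+\phi(y)-\phi(0)
&\le\langle g_t,x-y\rangle+\langle w_t,\ 2y(x-y)\rangle\\
&\le\Phi_t-\Phi_{t-1}+\big\langle|g_t|,\ |x-y|-(x-y)^2/\alpha_t\big\rangle .
\end{aligned}
$$

Finally, $r-r^2/\alpha_t\le\alpha_t/4$ for every real $r$. $\square$

## 4 THE REGRET BOUND OF AMX

We now sum Proposition 3.1 over $t\le T$. The left sides add up to $R(T)+\phi(x_{T+1})-\phi(x_1)\ge R(T)$. On the right, $\Phi_0=0$ and $\Phi_T\le D_\infty^2\sum_iw_{T,i}$. Hence

$$R(T)\le\sum_{i=1}^d\Big(D_\infty^2\,w_{T,i}+\frac\alpha4\sum_{t=1}^T\frac{|g_{t,i}|}{\sqrt t}\Big).\tag{6}$$

The main theorem follows by splitting the inner sum in two, which is done in Appendix A.1. We write $\tau_i$ for the time called $\tau^{(i)}_{m_i}$ in [AMX].

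**Theorem 4.1** *In the setting of Section 2, let $\tau_i$ be the largest $t\le T$ with $h_{t,i}=|g_{t,i}|$. Then*

$$R(T)\le\sum_{i=1}^d\frac{D_\infty^2\sqrt{\tau_i}}{\alpha}h_{\tau_i,i}+\frac\alpha4\sum_{i=1}^d\sqrt{1+\log\tau_i}\,\|g_{1:\tau_i,i}\|_2+\frac\alpha4\sum_{i=1}^d\sqrt{\tau_i}\log\Big(\frac T{\tau_i}\Big)|g_{\tau_i,i}|.\tag{7}$$

All three terms are nonnegative, so (7) implies Theorem 4.1 of [AMX], which is the same inequality with $\alpha/2$ in place of $\alpha/4$. For bounded gradients we obtain the rate of its Corollary 4.1 with explicit constants.

**Corollary 4.1** *If $\|g_t\|_\infty\le G_\infty$ for all $t$, and $\tau=\max_i\tau_i$, then*

$$R(T)\le d\,G_\infty\sqrt\tau\,\Big(\frac{D_\infty^2}{\alpha}+\frac\alpha2+\frac\alpha4\log\frac T\tau\Big).$$

**Example.** The common coefficient $\alpha/4$ in (7) cannot be lowered. Take $\mathcal X=[-\alpha,\alpha]$, $\phi=0$, $x_1=x^*=0$, and $f_t(x)=g_tx$ with $g_t=(-1)^t/\sqrt t$. Then $w_t=1/\alpha$ for $t\ge1$, and $\tau_1=T$. The partial sums $S_t=g_1+\dots+g_t$ lie in $[-1,0]$, so the constraint is inactive and $x_{t+1}=-\alpha S_t/2$. Therefore

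$$R(T)=-\frac\alpha2\sum_{t=1}^Tg_tS_{t-1}=\frac\alpha4\Big(\sum_{t=1}^T\frac1t-S_T^2\Big)\ge\frac\alpha4(\log T-1),$$

while the right side of (7) is at most $4\alpha+\frac\alpha4(1+\log T)$.

The worst-case guarantee of [AMX], its Theorem 4.2, also follows from (6). It is proved together with the corollary in Appendix A.2.

**Theorem 4.2** *In the setting of Section 2,*

$$R(T)\le\frac{D_\infty^2\sqrt T}{\alpha}\sum_{i=1}^dh_{T,i}+\frac\alpha4\sqrt{1+\log T}\sum_{i=1}^d\|g_{1:T,i}\|_2 .$$

## 5 CONCLUSION

The regret bound of AMX rests on the two inequalities contained in its maximum. The inequality $w_t\ge w_{t-1}$ makes the potential telescope, and $w_t\ge|g_t|/\alpha_t$ limits the remaining cost of a round to $\alpha_t\|g_t\|_1/4$. Applying both to the identity (5) replaces the general mirror descent analysis. It also explains the design of the algorithm: for a given gradient sequence, AMX uses the smallest weights that satisfy these two inequalities.

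## REFERENCES

[AMX] *On the Marginal Regret Bound Minimization of Adaptive Methods.* Manuscript.

N. Agarwal, R. Anil, E. Hazan, T. Koren, and C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.

N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

E. Hazan. *Introduction to Online Convex Optimization.* arXiv:1909.05207, 2019.

P. Joulani, A. György, and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In *Algorithmic Learning Theory*, 2017.

M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

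## A PROOFS OF THE RESULTS IN SECTION 4

### A.1 PROOF OF THEOREM 4.1

**Proof.** The time $\tau_i$ exists because $h_1=|g_1|$. For $\tau_i<t\le T$, the maximum in (3) is attained in coordinate $i$ by its first argument, so $w_{t,i}$ stays constant. Thus

$$\alpha w_{T,i}=\sqrt{\tau_i}\,h_{\tau_i,i}=\sqrt{\tau_i}\,|g_{\tau_i,i}|\ge\sqrt t\,|g_{t,i}|\qquad(t\le T),$$

where the inequality is $w_{T,i}\ge w_{t,i}\ge|g_{t,i}|/\alpha_t$. Using Cauchy–Schwarz up to $\tau_i$ and this inequality afterwards,

$$\sum_{t=1}^T\frac{|g_{t,i}|}{\sqrt t}\le\|g_{1:\tau_i,i}\|_2\Big(\sum_{t=1}^{\tau_i}\frac1t\Big)^{1/2}+\sqrt{\tau_i}\,|g_{\tau_i,i}|\sum_{t=\tau_i+1}^T\frac1t.\tag{8}$$

The two harmonic sums are at most $1+\log\tau_i$ and $\log(T/\tau_i)$. Substituting in (6) gives (7). $\square$

### A.2 PROOFS OF COROLLARY 4.1 AND THEOREM 4.2

**Proof.** For the corollary, A.1 gives $\sqrt t\,|g_{t,i}|\le\alpha w_{T,i}\le G_\infty\sqrt\tau$. In the inner sum of (6), the terms with $t\le\tau$ total at most $G_\infty\sum_{t\le\tau}t^{-1/2}\le2G_\infty\sqrt\tau$. The others total at most $G_\infty\sqrt\tau\log(T/\tau)$.

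For Theorem 4.2, put $w_T=\sqrt T\,h_T/\alpha$ in (6) and apply Cauchy–Schwarz to the whole inner sum. $\square$

### A.3 DISCUSSION OF THE TWO CONVENTIONS

This subsection is not needed for the proofs above.

**Arbitrary $\epsilon\ge0$ and $x_1\in\mathcal X$.** A positive $\epsilon$ adds $\epsilon/\alpha_t$ to the right side of (3). Both inequalities used in Proposition 3.1 remain true, so (6) holds with $\phi(x_1)-\phi(x_{T+1})$ added on the right.

Let $\tau_i$ be the last maximizer of $\sqrt t\,|g_{t,i}|$ over $t\le T$, which agrees with the earlier definition when $\epsilon=0$. Then (8) still holds, and unrolling the recursion gives

$$\alpha w_{T,i}\le\sqrt{\tau_i}\,|g_{\tau_i,i}|+\epsilon\sum_{t=1}^T\sqrt t\le\sqrt{\tau_i}\,h_{\tau_i,i}+\epsilon T^{3/2}.$$

So, with neither convention imposed, (7) holds after adding to its right side

$$\phi(x_1)-\phi(x_{T+1})+\frac{d\,D_\infty^2\,\epsilon\,T^{3/2}}{\alpha}.$$

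Neither correction can be omitted, even with the coefficient $\alpha/2$. In both examples below, $\mathcal X=[0,1]$, $x_1=1$ and $x^*=0$.

**The condition $\phi(x_1)=0$ alone is not enough.** Take $\epsilon=0$, $T=\alpha=1$, $f_1(x)=x$ and $\phi(x)=x-1$. Then $R(1)=2$, whereas the uncorrected bound with coefficient $\alpha/2$ equals $3/2$.

**A positive $\epsilon$ accumulates.** Take $\epsilon>0$, $\alpha=\epsilon/4$, $\phi=0$ and $f_t(x)=t^{-2/3}x$. The gradient attains the maximum in (1) only at $t=1$, and $\tau_1=1$, so the uncorrected bound is $O(\log T)$. However, $\alpha w_t\ge\epsilon\sum_{s\le t}\sqrt s\ge\frac23\epsilon t^{3/2}$, which gives

$$|x_{t+1}-x_t|\le\frac{|g_t|}{2w_t}\le\frac{3}{16t^2}.$$

These steps total less than $1/2$. Hence $x_t\ge1/2$ for all $t$, and $R(T)\ge\frac12\sum_{t\le T}t^{-2/3}\ge\frac12T^{1/3}$.
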